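# Near-Linear-Time (min,+) Algorithms for Distributed APSP in Weighted DAGs Need Near-Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pontecorvi and Ramachandran gave $O(n)$-round CONGEST algorithms for all pairs shortest paths (APSP) and betweenness centrality (BC), in which a node may hold a record for each of the $n$ sources. Their APSP algorithm for weighted directed acyclic graphs (dags) computes distances with min and +, on a deterministic schedule that does not depend on the weights. We prove that its memory is optimal, up to polylogarithmic factors, among all near-linear-time algorithms of this kind. On a dag of maximum degree 6, any such algorithm that takes $T\ge n$ rounds needs $\tilde\Omega(n^6/T^5)$ words at some node. This holds even if the topology is known, local computation is free, and outputs are never stored. For unweighted undirected graphs the memory can be reduced exponentially. There we give a randomized algorithm that computes all BC values, with relative error $1/\mathrm{poly}(n)$, in $O(n\log^2 n)$ rounds with $O(\log n)$ words per node.

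## 1 Introduction

Fast distributed algorithms for shortest paths overlap the computations for many sources. This saves rounds, but a node must remember something about each computation that is under way. With $n$ sources, a network with $O(n)$ edges can end up holding $\Theta(n^2)$ numbers.

In this paper we ask how far the algorithms of Pontecorvi and Ramachandran [23] can be improved in this respect. They introduced two pipelining techniques, and both use linear memory per node. The first computes APSP in a weighted dag by making each value wait until a round given by a longest-path level. The second computes BC by recording a timestamp for each source and replaying the timestamps in reverse.

We show that the memory of the first technique is necessary for every near-linear-time algorithm that uses min and + on a fixed schedule. Such an algorithm may precompute shortcuts, recompute discarded values, work backwards from the targets, and share work among sources. The memory of the second technique is not necessary: in unweighted undirected graphs we remove almost all of it, at the cost of randomization and a polylogarithmic factor in the number of rounds.

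**Betweenness Centrality.** Write $\delta(s,t)$ for the distance from $s$ to $t$ and $\sigma_{st}$ for the number of shortest $s$–$t$ paths. If $\sigma_{st}(v)$ of these paths contain $v$, then $BC(v)=\sum \sigma_{st}(v)/\sigma_{st}$, summed over all $s,t\ne v$ with $\sigma_{st}>0$.

### 1.1 CONGEST Model with Bounded Memory

The network is a graph $G=(V,E)$ with $n$ nodes. In each synchronous round a node may send $O(1)$ words of $O(\log n)$ bits over each incident edge. As in [23], messages can travel both ways on a directed edge.

An algorithm has *memory* $S$ if every node carries at most $S$ words from one round to the next. The weights of incident edges are read-only input, and outputs are write-only. Neither counts towards $S$. So the size of the APSP output gives no lower bound on $S$. This convention is the natural one when distances are an intermediate result, as they are for BC.

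**Definition 1.** A *value* is the result of an expression built with min and + from real constants and given operands. In each round of a *(min,+) algorithm* for $G$, every node does the following.

1. It sends at most one value over each incident edge. The operands are its stored values and the weights of its incident edges.
2. From these operands and the values just received, it computes at most $S$ new stored values and any number of outputs.

Nothing is stored initially. The expressions may depend arbitrarily on $G$, the node and the round, but not on the weights. The algorithm *solves APSP* if, whenever $t\neq s$ is reachable from $s$, some output of some node equals $\delta(s,t)$ for all permitted weights.

This is the distributed form of the tropical circuit model for dynamic programming [19, 20]. Allowing $O(1)$ values in a message changes the rounds and the memory by constant factors. The notations $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors.

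## 2 Our Results

We prove one lower bound and one upper bound. Table 1 compares them with [23].

- <u>Weighted Directed Acyclic Graphs</u>:

**Theorem 1.** *For every sufficiently large $n$ there is a dag $G$ with $n$ nodes and maximum degree 6 such that the following hold for all $T\ge n$ and $S\ge 1$.*

**(I)** *If a (min,+) algorithm solves APSP on $G$, for all weights in $\{1,\dots,2n\}$, in $T$ rounds with memory $S$, then*
$$S=\Omega\!\left(\frac{n^6}{T^5\log^{23}n}\right).$$

**(II)** *The same bound holds for the undirected version of $G$, with weights in $\{1,\dots,2n^2\}$.*

Thus $\tilde O(n)$ rounds require $\tilde\Omega(n)$ memory, which matches [23]. Up to polylogarithmic factors, some node needs enough memory to hold the entire network.

- <u>Unweighted Undirected Graphs</u>:

**Theorem 2.** *Let $c$ be a constant, and let $G$ be connected, unweighted and undirected, with $n$ known. There is a randomized broadcast CONGEST algorithm with memory $O(\log n)$ that takes $O(n\log^2 n)$ rounds and, with high probability, gives every node its BC value with relative error at most $n^{-c}$.*

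| Graph type | Problem | Previous result [23] | **Our results** |
|---|---|---|---|
| Weighted dags | APSP by (min,+) algorithms | $O(n)$ rounds, memory $O(n)$ | $\tilde O(n)$ rounds need memory $\tilde\Omega(n)$; memory $\tilde O(1)$ needs $\tilde\Omega(n^{6/5})$ rounds |
| Unweighted undirected graphs | BC with relative error $n^{-c}$ | $O(n)$ rounds, $n$ records per node | $O(n\log^2n)$ rounds, memory $O(\log n)$, randomized |

*Table 1. Rounds and memory per node.*

*Scope of the Lower Bound.* Theorem 1 covers the dag algorithm of [23], and hence the first phase of the BC algorithm built on it. It does not cover algorithms that branch on the weights or that may err. It is also not a lower bound for computing BC by arbitrary means. On the other hand, the proof uses the links only to bound the number of messages a node sends and receives per round. It remains valid if these messages may go to arbitrary nodes.

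### 2.1 New Techniques

- *Walls along a random line.* We consider a window of rounds in which many distances are output, and construct a path that one of these outputs has not taken into account. The path contains a sequence of *walls*. A wall is a subpath about which the algorithm sends no relevant estimate during a certain interval of time, and these intervals cover the window. We match positions in the graph to rounds by a random increasing line, and use small walls only where the line meets heavy activity. The resulting path is so sparse that the algorithm's shortcuts miss it (Section 4).

- *Randomly shifted checkpoints.* We recompute the forward phase from checkpoints instead of recording it. Each source shifts its checkpoint levels at random, which spreads the long-lived checkpoints evenly over the nodes (Section 5).

### 2.2 Related Work

With unbounded memory, weighted APSP needs $\Omega(n)$ rounds, and the standard two-party method cannot prove more [9]. It can be solved in $\tilde O(n)$ rounds with randomization [6] and in $\tilde O(n^{4/3})$ rounds deterministically [1]. The BC algorithms in [10, 15, 18, 23] keep a record at each node for every source being processed. Running them on $S$ sources at a time gives $O(n+nD/S)$ rounds on unweighted undirected graphs of diameter $D$, which can be quadratic for small $S$. For APSP alone in such graphs, the pebble algorithm of [16] already needs little memory.

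Ben Basat et al. [4] study CONGEST with bounded memory and prove lower bounds for clique listing. We know of no earlier tradeoff between rounds and memory for APSP. Lower bounds for (min,+) circuits [19, 20] and for non-adaptive relaxation [11] count operations. Such counts do not help here, since $O(n^2)$ operations solve APSP in a sparse dag.

The closest earlier results are on pebbling. Cumulative pebbling cost was introduced in [3]. Alwen, Blocki and Pietrzak [2] used depth-robust graphs [12] to obtain dags of constant in-degree with cost $\Omega(n^2/\log n)$. Pebbling describes algorithms that evaluate one fixed recurrence. It does not allow shortcuts, partial minima or regrouping of sums, and these are the main difficulty in Theorem 1.

Several of our ingredients are classical. Cutting time into windows is from [7, 17]. Our recursive graph is modeled on that of Paul, Tarjan and Celoni [22], and the use of tight terms follows Jerrum and Snir [19]. Theorem 2 builds on the recursive checkpointing of Bennett [5] and Griewank [14], and on random start delays [13, 21].

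**Organization of the Paper.** Section 3 recalls the algorithms of [8] and [23]. Section 4 proves Theorem 1, and Section 5 proves Theorem 2.

## 3 The Algorithms of Brandes and of Pontecorvi and Ramachandran

Brandes [8] writes $BC(v)=\sum_{s\ne v}\delta_{s\bullet}(v)$, where

$$\delta_{s\bullet}(v)=\sigma_{sv}\sum_{w}\frac{1+\delta_{s\bullet}(w)}{\sigma_{sw}} \tag{1}$$

and $w$ ranges over the successors of $v$ in the shortest path dag of $s$. A forward phase finds distances and path counts. An accumulation phase then evaluates (1) in the opposite order. In [23] each node keeps the results of the forward phase, with their timestamps, until accumulation reaches it.

In a weighted dag, let $\ell(y)$ be the largest number of edges on a path ending at $y$, and number the sources $1,\dots,n$. In the algorithm of [23], node $y$ sends
$$\delta(s,y)=\min_{(u,y)\in E}\bigl(\delta(s,u)+w(u,y)\bigr)$$
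in round $s+\ell(y)$. The levels depend only on the topology, so this is a (min,+) algorithm.

The contribution of $u$ waits at $y$ for $\ell(y)-\ell(u)$ rounds. Hence $y$ may hold $\Theta(n)$ running minima, even if it discards every finished distance. Starting the sources $\lceil n/S\rceil$ rounds apart gives memory $O(S)$ and $O(n^2/S)$ rounds, for $S\le n$.

## 4 A Lower Bound for APSP in Weighted DAGs

### 4.1 The Graph

For $b$ a power of two, the *butterfly* of width $b$ is a layered dag with $b$ inputs, $b$ outputs and $O(b\log 2b)$ vertices. For $b=1$ it is a single edge. In-degrees and out-degrees are at most 2. Each input has a unique *route* to each output, and each vertex lies on exactly $b$ of the $b^2$ routes.

A *station* is a set of vertices whose size is a power of two. To *join* a station $X$ to a station $Y$, we add a butterfly of width $\max(|X|,|Y|)$, and identify $X$ with some of its inputs and $Y$ with some of its outputs. For independent uniform $x\in X$ and $y\in Y$, every vertex $v$ satisfies

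$$\Pr[v\text{ is on the route from }x\text{ to }y]\le 1/\min(|X|,|Y|). \tag{2}$$

Let $N=2^k$. A *zone* has two stations $\mathrm{in}(I)$ and $\mathrm{out}(I)$, each of size $|I|$, for every dyadic interval of integers $I=[I^-,I^+)\subseteq[0,N)$. They are connected as follows.

- We join $\mathrm{in}(I)$ to $\mathrm{out}(I)$. This butterfly, including its two stations, is the *wall* of $I$. Different walls are vertex-disjoint.
- If $I$ has left half $I_0$ and right half $I_1$, we join $\mathrm{in}(I)$ to $\mathrm{in}(I_0)$, $\mathrm{out}(I_0)$ to $\mathrm{in}(I_1)$, and $\mathrm{out}(I_1)$ to $\mathrm{out}(I)$. These are the three *connectors* of $I$.

So a path can cross $I$ by its wall, or by crossing $I_0$ and then $I_1$.

The graph $G$ has stations $X_0,\dots,X_q$ of size $N$. The *sources* are $X_0$ and the *targets* are $X_q$. *Stage* $i$ leads from $X_{i-1}$ to $X_i$ and includes both stations. A stage is either *plain*, meaning a single join, or a zone with $\mathrm{in}([0,N))=X_{i-1}$ and $\mathrm{out}([0,N))=X_i$. A *buffer* consists of $4k+1$ consecutive plain stages. The stages are, in order:

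> two plain stages, first buffer, first zone, middle buffer, second zone, last buffer, two plain stages.

Each station belongs to at most three joins, so the maximum degree is 6. There are $\Theta(Nk^2)$ vertices. Given $n$, we take $N$ as large as possible and attach a path to one target, so that there are exactly $n=\Theta(Nk^2)$ vertices. Reversing all edges of the stages gives a graph of the same form.

### 4.2 Values and Segments

We first show that every value that contributes to a distance describes subpaths with fixed endpoints.

Let $\mathrm{pos}$ be a topological numbering of $G$, and put $w_0(u,v)=2(\mathrm{pos}(v)-\mathrm{pos}(u))$. Under $w_0$ all $s$–$t$ paths have the same weight. We only use the weights $w_0+z$ with $z\in\{-1,0,1\}^E$, which lie in $\{1,\dots,2n\}$.

Expanding a value $f$ gives a minimum of terms $c+\langle a,w\rangle$ with $a\in\mathbb Z_{\ge0}^E$. Let $M(f)$ be the set of vectors $a$ of the terms that attain the minimum at $w_0$. Then $M(f+g)=M(f)+M(g)$, and $M(\min(f,g))$ is $M(f)$, $M(g)$ or their union. We identify an edge set with its indicator vector.

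**Lemma 1.** *If $f$ is an output equal to $\delta(s,t)$, then $M(f)$ is the set of $s$–$t$ paths.*

*Proof.* Let $a\in M(f)$. Correctness at $w_0+z$ gives $\langle a,z\rangle\ge\min_P\langle P,z\rangle$, where $P$ ranges over the $s$–$t$ paths. Let $z$ be $1$ on the edges leaving a vertex $v$, $-1$ on the edges entering $v$, and $0$ elsewhere. Then $\langle P,z\rangle$ is the same for all $P$. Using both $z$ and $-z$, we see that $a$ has the same net outflow at $v$ as an $s$–$t$ path. So $a$ is a nonnegative integral unit flow from $s$ to $t$. In a dag such a flow is a path.

Conversely, given $P$, let $z$ be $0$ on $P$ and $1$ elsewhere. Then $f(w_0+z)=f(w_0)$. A term that attains the minimum at $w_0+z$ must therefore attain it at $w_0$ and have $\langle a,z\rangle=0$. Its vector is an $s$–$t$ path inside $P$, and so equals $P$. ∎

Call $f$ *coherent* if all vectors in $M(f)$ have the same net outflow at every vertex. For a path $P$ from a source to a target, say that $f$ *fits* $P$ if $f$ is coherent and some $A\in M(f)$ is a subset of the edges of $P$. The maximal subpaths formed by $A$ are the *segments* of $f$.

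Segments start where the net outflow is $1$ and end where it is $-1$, and these vertices alternate in topological order. Therefore **the endpoints of the segments depend only on $f$, and not on $P$**. If $f$ fits $P$, then all these endpoints lie on $P$. A value that fits no path has no segments.

A segment *spans* stage $i$ if it starts at or before $X_{i-1}$ and ends at or after $X_i$.

**Lemma 2.** *Let $f$ be computed from some operands. Suppose that $f$ fits $P$ and has a segment that spans stage $i$. Suppose also that no operand that fits $P$ has a segment endpoint in stage $i$. Then some operand fits $P$ and has a segment that spans stage $i$.*

*Proof.* If $g+h$ is coherent, then so are $g$ and $h$, and each vector of $M(g+h)$ is a sum of vectors from $M(g)$ and $M(h)$. If $\min(g,h)$ is coherent, then each vector of $M(\min(g,h))$ comes from a coherent argument. By induction on the expression, the edge set $A$ of $f$ is a disjoint union of edge sets of operands that fit $P$. One of these contains the first edge of $P$ in stage $i$. Its segment through that edge has no endpoint in the stage, so it spans the stage. ∎

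### 4.3 A Random Path

Fix an algorithm as in Theorem 1(I) and a sufficiently small constant $\varepsilon>0$. Put

$$F=\frac{120\,nT}{N^2},\qquad \Lambda=\left\lfloor\frac{\varepsilon N}{F^3k}\right\rfloor,\qquad \rho=\frac{\Lambda}{N}.$$

Since $T\ge n$, we have $F\ge k$. We assume that

$$S\le\varepsilon\Lambda/F^2 \tag{3}$$

and derive a contradiction. Note that (3) implies $1\le S\le\Lambda\le T$. Constants hidden in $O(\cdot)$ will not depend on $\varepsilon$.

Cut the execution into at most $2T/\Lambda$ windows of $\Lambda$ rounds. In one window the distances of
$$Q\ge N^2\Lambda/(2T)$$
source–target pairs are output. Fix this window and number its rounds $1,\dots,\Lambda$.

From now on, a *message* is a value sent in the window, and a *stored value* is one held at its start. There are at most $6n\Lambda$ messages and $nS$ stored values. The *items* of a node are its stored values, its incident weights and the messages it receives. A node has at most $S+6+6\Lambda\le N/2$ items. Everything it computes in the window is an expression in its items, and a message sent in round $r$ uses only items available before round $r$.

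We now choose a path $P$. Pick $(s,t)$ uniformly from the $Q$ pairs, and put $x_0=s$ and $x_q=t$. Pick an independent uniform $x_i$ in every other station $X_i$ that is not part of a zone. The route from $x_0$ to $x_1$ is the *head*, and the route from $x_{q-1}$ to $x_q$ is the *tail*.

**Lemma 3.** *A given vertex is on the head with probability at most $N/Q$, and likewise for the tail. For given vertices $a$ and $c$, the probability that $a$ is on the head and $c$ is on the tail is at most $1/Q$.*

*Proof.* Let $h_s$ be the probability that $a$ is on the route from $s$ to $x_1$. Let $h'_t$ be the probability that $c$ is on the route from $x_{q-1}$ to $t$. By (2), $\sum_s h_s\le1$ and $\sum_t h'_t\le 1$. The two probabilities are at most $Q^{-1}\sum_{s,t}h_s\le N/Q$ and $Q^{-1}\sum_{s,t}h_sh'_t\le 1/Q$. ∎

A message sent in round $r$ is a *forward stamp* $(v,r)$ if it has a segment that starts on the head and ends at a vertex $v$ in stage 3 or later. Informally, it reports on paths from the head to $v$. Stamps are counted with multiplicity, and they are determined by the head.

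A message has at most one segment that spans stage 2. By Lemma 3 the expected number of forward stamps is at most

$$6n\Lambda\cdot N/Q\le FN/10. \tag{4}$$

Algorithm 1 chooses the part of $P$ in the first zone. If there are more than $FN$ forward stamps, we treat the set of stamps as empty; we will count this case as a failure.

> **Algorithm 1. Choose-Walls**
>
> 1. Call $I$ *overloaded* if the walls of $I$ and of its dyadic subintervals carry more than $2F|I|$ stamps in total. Let $\mu(y)$ be the number of integers in $[0,y)$ that lie in no overloaded interval.
> 2. Pick independent uniform reals $\alpha\in[0,\Lambda]$ and $\beta\in[6\rho,12\rho]$. The *line* is $\theta(y)=\beta\mu(y)-\alpha$.
> 3. Say that a stamp $(v,r)$ *blocks* $I$ if $v$ is on the wall of $I$ and $\theta(I^-)+1\le r<\theta(I^+)$.
> 4. Visit $[0,N)$. To visit $I$:
>    - If more than $|I|/2$ stamps block $I$, then *split* $I$: pick uniform vertices in $\mathrm{in}(I)$ and $\mathrm{out}(I)$, and visit both halves of $I$.
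>    - Otherwise $I$ is a *leaf*: pick a uniform route through its wall, among those that avoid the vertices of all stamps blocking $I$.

The recursion ends, because $12\rho\le1$ and so no stamp blocks an interval of size 1. By (2), at least half of the routes through the wall of a leaf are available.

The maximal overloaded intervals are disjoint and have total size at most $N/2$. So $\mu(N)\ge N/2$, which gives $\theta(0)\le0$ and $\theta(N)\ge2\Lambda$. Hence every round of the window lies in $[\theta(I^-),\theta(I^+))$ for exactly one leaf $I$.

In the second zone we do the same with fresh randomness and with all edges reversed. Time is not reversed. The tail takes the role of the head, and the corresponding stamps are called *backward stamps*. Connecting consecutive chosen vertices by their routes completes $P$.

**Observation 1.** *Given the head, the tail and both lines, the sequence of stations on $P$ is fixed. The choices in these stations are independent, except that the two ends of a leaf's wall are chosen together. The joint distribution of any $j$ choices is at most $2^j$ times the uniform distribution.*

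### 4.4 The Path Is Spread Out

In Lemmas 4 and 5 the head and tail are fixed. We argue for the first zone; the second is symmetric.

**Lemma 4.** *An interval $I$ is split with probability at most $48F|I|/N$. If $d=|\mu(I^-)-\mu(J^-)|>0$, then $I$ and $J$ are both split with probability at most $384F^2|I||J|/(Nd)$.*

*Proof.* An overloaded interval has $\theta(I^-)=\theta(I^+)$ and is never split. For any other $I$, let $A_I$ be the set of reals $y$ such that more than $|I|/2$ stamps on its wall have rounds in $[y,y+12\rho|I|]$. The wall has at most $2F|I|$ stamps, so $A_I$ has measure at most
$$\frac{2F|I|\cdot12\rho|I|}{|I|/2}=48F\rho|I|.$$

If $I$ is split, then $\theta(I^-)\in A_I$. The density of $\theta(I^-)$ is at most $1/\Lambda$. The joint density of $\theta(I^-)$ and $\theta(J^-)$ is at most $1/(6\rho\Lambda d)$. Both bounds follow. ∎

Put $\pi(v)=I$ if $v$ is on the wall of a half of $I$, or is a non-station vertex of a connector of $I$. Such a vertex can be on $P$ only if $I$ is split. For all other vertices put $\pi(v)=*$, with the conventions that $|{*}|=N$ and that $*$ is always split.

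Let $v$ lie in one of the stages $3,\dots,q-2$. By (2) and Observation 1, given the lines, $v$ is on $P$ with probability at most $8/|\pi(v)|$. So Lemma 4 gives

$$\Pr[v\in P\mid\text{head, tail}]\le p:=384F/N. \tag{5}$$

For $v\in P$, define the *barrier* $b(v)=\theta(I^+)$, where $I$ is the last leaf of the first zone whose wall $P$ enters at or before $v$. If there is no such leaf, put $b(v)=\theta(0)$. A forward stamp $(v,r)$ with $v\in P$ is *ahead* if $r<b(v)$, and *behind* otherwise. In particular, it is behind if $v$ precedes the zone and ahead if $v$ follows the zone.

A *forward crossing* is a pair of forward stamps $(u,r)$ and $(v,r')$ such that

- $r<r'$, and the node that receives the first sends the second;
- the first is behind and the second is ahead;
- $v$ is not beyond the middle buffer.

*Backward crossings* are defined symmetrically. A crossing is how an estimate could overtake the barrier. The next lemma shows that bandwidth is too small to provide one.

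**Lemma 5.** *A forward crossing exists with probability $O(\rho F^3k)$.*

*Proof.* Consider a crossing, and let $K$ be the leaf with $\theta(K^-)\le r<\theta(K^+)$. Since $b(u)\le r$, the vertex $u$ strictly precedes the wall of $K$. Since $b(v)>r'>r$, the vertex $v$ is on or after this wall. If $v$ were on it, we would have $\theta(K^-)+1\le r'<\theta(K^+)$. Then $(v,r')$ would block $K$, and the chosen route would avoid $v$.

So an entire wall lies between $u$ and $v$. Their presence on $P$ is therefore decided by disjoint sets of at most two stations each.

Now fix two stamps that satisfy the first and third conditions, and let $\lambda=r'-r$. By (2) and Observation 1, given the lines, they form a crossing with probability at most

$$\frac{64}{|\pi(u)|\,|\pi(v)|}, \tag{6}$$

and only if $\pi(u)$ and $\pi(v)$ are both split. We claim that the overall probability is

$$O\!\left(\frac{F^2\rho}{N\lambda}\right). \tag{7}$$

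If $\pi(u)$ or $\pi(v)$ is $*$, then (6) and Lemma 4 give $O(F/N^2)$. This suffices because $\lambda\le\rho N$.

Otherwise let $I=\pi(u)$, $J=\pi(v)$ and $d=|\mu(I^-)-\mu(J^-)|$. A crossing requires
$$\lambda<b(v)-b(u)\le\theta(J^+)-\theta(I^-)\le12\rho\,(d+|J|).$$
So one of two cases must hold, and neither condition depends on the line.

- $|J|\ge\lambda/(24\rho)$. Multiplying (6) by the probability that $I$ is split gives $O(F/(N|J|))$.
- $d\ge\lambda/(24\rho)$. Multiplying (6) by the probability that both intervals are split gives $O(F^2/(Nd))$.

This proves (7).

There are at most $FN$ choices of the first stamp. Its receiver sends at most 6 messages per round, so for each $\lambda$ there are at most 6 choices of the second. Summing (7) over these choices and over $\lambda\le\Lambda$ proves the lemma. ∎

The next two lemmas concern the whole random experiment. The first says that long precomputed shortcuts are unlikely to fit $P$. Call a segment *long* if it spans a stage of a buffer.

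**Lemma 6.** *With probability $1-O(\varepsilon)$, both of the following hold.*

1. *No stored value that fits $P$ has a long segment.*
2. *Every long segment of a message that fits $P$ starts on the head or ends on the tail.*

*Proof.* Let a long segment run from $a$ to $c$. Given the head and tail, the events $a\in P$ and $c\in P$ are independent, because a plain stage separates them. The conditional probability of $a\in P$ is

- the indicator that $a$ is on the head, if $a$ is in stage 1;
- a function of $x_1$ with mean at most $1/N\le p$, if $a$ is in stage 2 but not in stage 1;
- at most $p$ otherwise, by (5).

The same holds for $c$, with stages $q$ and $q-1$ and the vertex $x_{q-1}$. Also $(s,t)$, $x_1$ and $x_{q-1}$ are independent. Hence $\Pr[a,c\in P]\le p^2$ if $a$ is not in stage 1 and $c$ is not in stage $q$. In the remaining cases Lemma 3 gives the bound $\max(pN/Q,1/Q)=pN/Q$.

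For each stored value with a long segment, select one such segment. For each message with a long segment that neither starts in stage 1 nor ends in stage $q$, select one such segment. The lemma can fail only if both endpoints of a selected segment are on $P$. This has probability at most
$$nS\left(p^2+\frac{pN}{Q}\right)+6n\Lambda p^2=O\!\left(\frac{F^2S}{\Lambda}+\rho F^2k^2\right)=O(\varepsilon),$$
by (3), the choice of $\Lambda$, and $F\ge k$. ∎

The second says that no node can assemble a whole buffer from short pieces.

**Lemma 7.** *With probability at least $1-3n/N^2$, for every node $x$ and every buffer, some stage of the buffer contains no segment endpoint of an item of $x$ that fits $P$.*

*Proof.* Fix $x$ and a buffer. For a stage $i$, form a set $Z_i$ by selecting one segment endpoint in stage $i$ from each item of $x$ that has one. Then $|Z_i|\le N/2$. If such an item fits $P$, then $P$ meets $Z_i$.

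The $2k$ stages in even positions of the buffer have disjoint stations, with independent uniform choices. By (2), $P$ meets all of their sets $Z_i$ with probability at most $2^{-2k}=N^{-2}$. Take a union bound over nodes and buffers. ∎

### 4.5 Proof of Theorem 1

By (4), the probability of more than $FN$ forward stamps is at most $1/10$, and likewise for backward stamps. By Lemma 5, a crossing of either kind exists with probability $O(\varepsilon)$. So for small $\varepsilon$ and large $n$ we can fix an outcome with at most $FN$ stamps of each kind and no crossing, in which the conclusions of Lemmas 6 and 7 hold.

Combining Lemmas 2, 6 and 7 gives the following.

> $(\ast)$ Suppose that a node computes, in the window, a value that fits $P$ and has a segment spanning an entire buffer. Then the node has already received a message that fits $P$ and has a segment spanning a stage of that buffer. This segment starts on the head or ends on the tail.

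Indeed, the item provided by Lemma 2 cannot be a stored value, by Lemma 6. Nor can it be the weight of a single edge.

Call a message *early* if it fits $P$ and is a forward or backward stamp that is ahead. If the buffer in $(\ast)$ is the middle one, then the received message is early, because its segment passes through the corresponding zone.

By Lemma 1, the output $\delta(s,t)$ fits $P$, and its only segment is $P$ itself. Applying $(\ast)$ to the middle buffer shows that an early message exists.

Take an early message with the smallest round. By symmetry we may assume that it is a forward stamp $(v,r')$ that is ahead. Let $x$ be its sender.

If $v$ were beyond the middle buffer, then $(\ast)$ would give an early message in an earlier round. So $v$ is not beyond the middle buffer.

Since the stamp is ahead, $v$ does not precede the first zone, and its segment spans the first buffer. By $(\ast)$, in some round $r<r'$ the node $x$ received a message that fits $P$ and has a segment spanning a stage of the first buffer. This message is not early. So its segment does not end on the tail, and it is a forward stamp $(u,r)$ that is behind.

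The stamps $(u,r)$ and $(v,r')$ form a forward crossing, which is a contradiction. Hence (3) is false.

If $\Lambda\ge1$, it follows that $S=\Omega(N/(F^5k))$. If $\Lambda=0$, the same bound follows from $S\ge1$. Substituting $N=\Theta(n/\log^2n)$ and $F=\Theta((T/n)\log^4n)$ proves part (I).

For part (II), multiply $w_0$ by $n$. A simple $s$–$t$ path that uses an edge against its direction is then heavier than the directed paths by at least $4n$. The perturbation $z$ changes the weight of any simple path by less than $n$. So the undirected and directed distances from sources to targets agree for all weights $w_0+z$. These weights are at most $2n^2$, and the proof applies unchanged. ∎

## 5 BC in Unweighted Undirected Graphs

### 5.1 Accumulation for One Source

Let $H=2^\kappa$ with $2n\le H<4n$. A source $s$ picks a uniform offset $o_s\in\{1,\dots,H/2\}$. The *level* of $v$ is $o_s+\delta(s,v)$, which lies in $[1,H)$.

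The computation follows a fixed timetable of *steps*, given by the call Reverse$(0,\kappa)$. A *record* at $v$ contains $s$, the starting step of $s$, the level of $v$, $\sigma_{sv}$, and $\delta_{s\bullet}(v)$ once it is known. Messages carry the same fields. The source keeps its own record throughout.

> **Algorithm 2. Reverse$(a,j)$**, which handles the levels in $[a,a+2^j)$
>
> 1. If $j=0$, take one step in which the nodes at level $a+1$ broadcast their records. Each node $v$ at level $a$ evaluates (1) and, if $v\ne s$, adds the result to its BC value. Return.
> 2. Let $h=a+2^{j-1}$. For $i=a,\dots,h-1$, take one step in which the nodes at level $i$ broadcast their records. A receiver with no record for $s$ creates one, with level $i+1$ and with $\sigma_{sv}$ equal to the sum of the received counts.
> 3. Call Reverse$(h,j-1)$, and then Reverse$(a,j-1)$.
>
> The records at levels $h-1$ and $h$ form a *checkpoint* and are kept until this call returns. Any other record created in line 2 is kept for three steps.

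**Lemma 8.** *Reverse$(0,\kappa)$ takes $O(n\log n)$ steps and, in exact arithmetic, computes every $\delta_{s\bullet}(v)$.*

*Proof.* The duration of a call satisfies $t_0=1$ and $t_j=2^{j-1}+2t_{j-1}$. Thus $t_j=2^j(1+j/2)$.

Throughout Reverse$(a,j)$, the nodes at levels $a-1$ and $a$ hold correct records. For $a=0$ these levels are empty, and otherwise they form the checkpoint of an enclosing call.

By induction, when level $i$ broadcasts in line 2, the nodes at levels $i-1$ and $i$ hold correct records. The graph is undirected and unweighted, so every receiver is at level $i-1$, $i$ or $i+1$. A receiver without a record is therefore at level $i+1$, and it hears from all its predecessors.

Line 1 is executed for the levels in decreasing order. If $a+1<H$, then $a+1$ is the midpoint $h$ of a call that encloses both Reverse$(a+1,0)$ and Reverse$(a,0)$. So the results for level $a+1$ are still present when level $a$ needs them. ∎

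**Lemma 9.** *A node $v\ne s$ holds a record for $s$ during $O(\log^2n)$ steps in expectation.*

*Proof.* For each $j$, the level of $v$ lies in the range of one call. So records outside checkpoints account for $O(\kappa)$ steps.

A checkpoint of a call with parameter $j$ contains $v$ only if the level of $v$ is $0$ or $-1$ modulo $2^{j-1}$. This has probability at most $2^{2-j}$, and the record is then kept for at most $t_j$ steps. Finally, $\sum_{j\le\kappa}2^{2-j}t_j=O(\kappa^2)$. ∎

### 5.2 Proof of Theorem 2

Each source independently picks its offset and a uniform starting step in $\{1,\dots,n\kappa\}$. By Lemma 8, all sources finish within $O(n\log n)$ steps.

Fix a node $v$ and a step. By Lemma 9, $v$ holds a record for a given $s\ne v$ in this step with probability $O(\kappa/n)$. These events are independent for different sources. A Chernoff bound and a union bound show that, with high probability, every node holds $O(\log n)$ records in every step.

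A node broadcasts only records that it holds, so each step can be carried out in $O(\log n)$ rounds. Received numbers are added to the appropriate record at once or discarded. This gives the bounds on rounds and memory.

Path counts can be exponentially large, so we use floating point numbers, as in [18, 23]. The algorithm only adds, multiplies and divides nonnegative numbers. Suppose each operation errs by a factor within $e^{\pm\eta}$. Induction on the levels bounds the error factor by $e^{\pm O(n^2\eta)}$ for path counts, and then by $e^{\pm O(n^3\eta)}$ for the values (1) and their sums. Taking $\eta=\Theta(n^{-c-4})$ gives the required accuracy with $O(\log n)$ bits per number. ∎

## 6 Conclusion

The two pipelining techniques of [23] behave differently when memory is limited. In unweighted undirected graphs, the timestamps can be replaced by $O(\log n)$ words per node. In weighted dags, no (min,+) algorithm can reduce the memory by a polynomial factor without a polynomial increase in the number of rounds.

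Three questions remain open.

1. What is the tradeoff when $T$ is far above $n$? The optimal memory of (min,+) algorithms on dags lies between $\tilde\Omega(n^6/T^5)$ and $O(1+n^2/T)$.
2. Can algorithms that branch on the weights do better?
3. Can BC in unweighted directed graphs be computed in near-linear time with small memory? There a search can return to a node long after it first passed it, so the argument of Lemma 8 fails.
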